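\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[top=3cm, bottom=3cm, left=3cm, right=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\ee}{\mathrm e}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\noindent
{\Large \bf Tests of symmetry based on extremal order statistics: sharp bounds for local efficiency across all orders}

\bigskip

\noindent
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
{\it \small Abstract. Nikitin and Ahsanullah built integral and Kolmogorov-type tests of symmetry from the minimum and maximum of $k$ observations, and conjectured that their efficiency under shift deteriorates as $k$ grows. For shifts of a symmetric density with finite Fisher information, positive inside its interval of support, we prove that the local Bahadur efficiencies satisfy $\sum_k e^I_k/k<2\pi$ and $\sum_k e^D_k/k<4$. Both constants are best possible. The efficiencies decrease from $k=3$ on for the normal law and for such densities with heavier tails in the sense of van Zwet. In general they do not: for each type of test, any order $k\ge4$ is the unique best one, with efficiency 1, for some log-concave density.}

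\section{Introduction}

\noindent Tests of symmetry derived from characterizations go back to Baringhaus and Henze \cite{bih} and belong to a programme outlined by Linnik \cite{Lin}. Let $X_1,\dots,X_n$ be i.i.d.\ observations with a continuous df $F$. The hypothesis is
$$H_0:\ F(t)+F(-t)=1\quad\text{for all } t.$$
Write $X_{1,k}\le\dots\le X_{k,k}$ for the order statistics of $k$ observations. Ahsanullah \cite{ahsan} found a characterization of every \emph{order} $k\ge2$:

\smallskip
\textit{An absolutely continuous df satisfies $H_0$ exactly when $|X_{1,k}|$ and $|X_{k,k}|$ have the same law.}
\smallskip

Nikitin and Ahsanullah \cite{NA} attached two tests to each order. We define them in a wider setting. Fix an integer $r\ge1$, and for $k\ge2r$ consider the kernels
\begin{equation}\label{kernel}
\Xi_k(X_1,\dots,X_k;t)=\mathbf 1\{|X_{r,k}|<t\}-\mathbf 1\{|X_{k-r+1,k}|<t\},\qquad t\ge0 .
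\end{equation}
Let $\Delta_n(t)$ be the corresponding $U$-statistic. The Kolmogorov-type statistic is $D_n^{(k)}=\sup_t|\Delta_n(t)|$. The integral statistic $I_n^{(k+1)}$ is the $U$-statistic of degree $k+1$ obtained by symmetrizing $\Xi_k(X_1,\dots,X_k;|X_{k+1}|)$. The tests of \cite{NA} have $r=1$. The later tests of Milo\v sevi\'c and Obradovi\'c \cite{MO}, which use central order statistics, have $k=2r$.

Throughout, the alternative is the shift $f(t-\theta)$, $\theta>0$, of a density from the class $\F$. This class consists of the even, absolutely continuous densities with finite Fisher information $I(f)$ for which $\{f>0\}$ is an interval. We denote by $e^I_k=e^I_k(f)$ and $e^D_k=e^D_k(f)$ the local Bahadur efficiencies of $I_n^{(k+1)}$ and $D_n^{(k)}$.

In \cite{NA} these efficiencies were calculated for $k=2,3,4$ and for the logistic, normal and Cauchy laws. The orders 2 and 3 proved equivalent to the tests of \cite{bih} and \cite{lit}, and the order 4 was worse. The authors conjectured that under shift the efficiency deteriorates as the order grows, and they recommended $k=2$. Later work treats skew alternatives \cite{BN}, other characterizations \cite{MO,BMNO} and an unknown center \cite{MO2}; see also the survey \cite{survey}. We know of no earlier result that compares all the orders.

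We determine how much can be gained by raising the order. For $r=1$ the results are as follows.

First, every $f\in\F$ satisfies
\begin{equation}\label{main}
\sum_{k=2}^\infty\frac{e^I_k}{k}<2\pi,\qquad\qquad \sum_{k=2}^\infty\frac{e^D_k}{k}<4,
\end{equation}
and neither constant can be lowered, even for log-concave $f$ (Theorems \ref{tI}--\ref{tsharp}). The efficiencies tend to zero, and Theorem \ref{trate} gives a necessary and sufficient condition on how slowly they can do so.

Second, monotonicity in $k$ fails in general. For each type of test and each $K\ge4$ there is a log-concave $f\in\F$ for which the efficiency rises to 1 at $k=K$, while at $k=2$ it is $O(1/K)$ (Theorem \ref{tbest}).

Third, the conjecture is true for the normal law and for every $f\in\F$ with heavier tails in the sense of van Zwet \cite{zwet} (Theorem \ref{tnormal}). This covers the three laws examined in \cite{NA}.

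Theorems \ref{tI}--\ref{tbest} are proved for every $r$, with an explicit constant $C_r$ in place of $2\pi$. Theorem \ref{tnormal} concerns $r=1$ only.

We close the Introduction with the facts on large deviations and slopes that we need. Let $U_n$ be a $U$-statistic of degree $d$ with a bounded centered kernel whose projection has variance $\sigma^2>0$. By \cite{nikiponi}, for small $a>0$,
\begin{equation}\label{LD}
\lim_{n\to\infty} n^{-1}\ln\PP(U_n> a)=-g(a),\qquad g(a)\sim\frac{a^2}{2d^2\sigma^2}\quad(a\to0),
\end{equation}
with continuous $g$. By \cite[Theorems 2.1 and 2.3]{nikolm} the same is true for $\sup_t|U_n(t)|$, with $\sigma^2$ replaced by the maximum of the variance function. Here the family of kernels must be bounded and centered, its variance function must have finitely many zeros, and the condition of monotonicity in the parameter from \cite{nikolm} must hold. For the kernels (\ref{kernel}) this last condition follows from \cite[Lemma 5.1]{nikolm}, because the oscillation of $\Delta_n$ on an interval is at most $2k$ times the fraction of the $|X_i|$ lying in that interval.

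If the statistic converges to $b(\theta)$ under the alternative, its exact slope is $c(\theta)=2g(b(\theta))\sim b^2(\theta)/(d^2\sigma^2)$, see \cite{bah,nik}. As in \cite{NA}, the local efficiency is
$$\lim_{\theta\to0}\frac{c(\theta)}{I(f)\,\theta^2}.$$
This normalization remains the right one when $f$ has bounded support. Indeed, write $f(t\mp\theta)=\bar f(t)(1\pm u(t))$. The Kullback--Leibler distance from the alternative to $H_0$ is $\int\bar f u^2\kappa(u)$, where $\kappa(u)=[(1+u)\ln(1+u)+(1-u)\ln(1-u)]/(2u^2)$ is bounded and $\kappa(0)=\frac12$. Differentiability in quadratic mean gives $\bar f^{1/2}u/\theta\to-f'/f^{1/2}$ in $L^2$, so this distance is equivalent to $I(f)\theta^2/2$.

\section{Local efficiency of the tests of arbitrary order}

\noindent For $f\in\F$ with df $F$ put $h(x)=f(F^{-1}(x))$, $0<x\le\frac12$. Norms and inner products are those of $L^2(0,\frac12)$. Since $h'=(f'/f)\circ F^{-1}$, the function $h$ is positive and absolutely continuous, and
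$$h(0+)=0,\qquad I(f)=2\|h'\|^2<\infty .$$
Conversely, every such $h$ defines a density in $\F$ through $F^{-1}(x)=-\int_x^{1/2}du/h(u)$. This density is log-concave exactly when $h$ is concave and nondecreasing. We shall specify densities by their functions $h$.

We always write $m=k-2r+1\ge1$ and $z=x/(1-x)$. Put
$$w_k(x)=x^{r-1}(1-x)^{k-r}-x^{k-r}(1-x)^{r-1}=x^{r-1}(1-x)^{k-r}(1-z^m).$$
Let $T_k,T_k'$ be independent rv's with density proportional to $w_k$ on $(0,\frac12)$, and let
\begin{gather*}
\psi_k(x)=\PP(T_k>x),\qquad N_k=\|\psi_k\|^2=\E\min(T_k,T_k'),\\
M_k=\max_{0\le x\le1/2}xw_k^2(x),\qquad W_k(x)=xw_k^2(x)/M_k .
\end{gather*}

Let $B$ be the df of the beta law with parameters $r$ and $k-r+1$, and let $R(x)=B(x)+B(1-x)$. Then $R'=r\binom kr w_k$. If $p=\PP(X_1\ge t)$ and $q=\PP(X_1\le-t)$, we have
\begin{equation}\label{mean}
\E\,\Xi_k(X_1,\dots,X_k;t)=[B(1-p)-B(q)]-[B(1-q)-B(p)]=R(p)-R(q).
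\end{equation}
Under $H_0$ we have $p=q=x$, where $x=F(-t)$. Differentiating (\ref{mean}) in the direction of a point mass at $s$, we find that $k$ times the projection of $\Xi_k$ is a.e.\ equal to $R'(x)\sgn(s)\mathbf 1\{|s|>t\}$. For the integral statistic, $k+1$ times the projection is therefore $2\sgn(s)\int_{F(-|s|)}^{1/2}R'$. So the quantities $d^2\sigma^2$ in (\ref{LD}) are, respectively,
$$\max_x 2xR'(x)^2\qquad\text{and}\qquad 8\int_0^{1/2}\Big(\int_x^{1/2}R'\Big)^2dx .$$
Under the shift, $p=F(-t+\theta)$ and $q=F(-t-\theta)$. As $f$ is bounded and uniformly continuous, (\ref{mean}) equals $2\theta R'(x)h(x)+o(\theta)$ uniformly in $t$. Hence $b_D(\theta)\sim2\theta\max R'h$ and $b_I(\theta)\sim4\theta\int_0^{1/2}R'h$. We arrive at
\begin{equation}\label{eff}
e^I_k=\frac{(\E h(T_k))^2}{N_k\|h'\|^2}=\frac{\langle\psi_k,h'\rangle^2}{\|\psi_k\|^2\|h'\|^2},\qquad
e^D_k=\frac1{\|h'\|^2}\max_{0<x<1/2}W_k(x)\frac{h^2(x)}x .
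\end{equation}
For $r=1$ these are the formulas of \cite{NA} after a change of variable. For instance, the logistic law has $h=x(1-x)$, and we recover $e^I_2=15/16$ and $e^D_2=3/4$.

Put $\gamma_j=\binom{2j}j4^{-j}$. We shall use Wallis' inequality $\pi(j+\frac12)\gamma_j^2>1$ and the standard identities
$$\frac{\Gamma(j+\frac12)}{\Gamma(j)}=\sqrt\pi\,j\gamma_j,\qquad \sum_{i=0}^{j-1}\gamma_i=2j\gamma_j,\qquad \sum_{i\ge j}\frac{\gamma_i}{i+1}=2\gamma_j,\qquad\sum_{i\ge1}\frac{\gamma_i}i=2\ln2 .$$
If $G,G'$ are independent standard gamma rv's with shape $r$, then $\E\sqrt G=\sqrt\pi\,r\gamma_r$ and $\E|G-G'|=2r\gamma_r$. Thus $\E\min(G,G')=r(1-\gamma_r)$.

\begin{lemma}\label{l1}
{\rm(a)} We have $w_{2r+1}=w_{2r}$. For $k>2r$ the ratio $w_{k+1}/w_k$ is less than 1 and has negative derivative on $(0,\frac12)$.

{\rm(b)} The function $W_k$ has a unique point of maximum $x_k=1/\lambda_k$, and $x_{k+1}<x_k$ for $k>2r$. Moreover,
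$$W_k(x)\le\lambda_kx\,\ee^{1-\lambda_kx},\qquad\lambda_k=\frac{2k-1}{2r-1}+\eta_k,$$
where $\eta_k>0$, and $\eta_k<4/(2m-1)$ if $m\ge2$.

{\rm(c)} As $k\to\infty$, $kT_k$ converges to $G$ in law and with all moments. Further, $kN_k\to r(1-\gamma_r)$, and both $k^r\int_0^{1/2}w_k$ and $k^{2r-1}M_k$ have finite positive limits.
\end{lemma}

\begin{proof}
(a) The substitution $1-2x=\tanh y$ gives
$$\frac{w_{k+1}}{w_k}=\frac12\Big(1+\frac{\tanh y}{\tanh my}\Big).$$
The logarithmic derivative of the last fraction is $2/\sinh2y-2m/\sinh2my$, which is positive for $m\ge2$.

(b) Since $1-z^m$ is concave in $x$, the function $w_k$ is log-concave and $W_k$ is strictly log-concave. So $x_k$ is unique, and $x_{k+1}<x_k$ follows from (a). The tangent to $\ln w_k^2$ at $x_k$ has slope $-\lambda_k$, which gives the bound for $W_k$. The equation $W_k'(x_k)=0$ reads
$$(2r-1)\lambda_k-(2k-1)=\frac{2m\lambda_k}{(\lambda_k-1)^m-1}.$$
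Hence $\eta_k>0$, that is, $\lambda_k-2>(2m-1)/(2r-1)$. For $m\ge2$ and $\lambda>2$ we have $((\lambda-1)^m-1)/m\ge\lambda(\lambda-2)/2$. Therefore $(2r-1)\eta_k\le4/(\lambda_k-2)$, and the bound for $\eta_k$ follows.

(c) The functions $k^{r-1}w_k(y/k)\mathbf 1\{y<k/2\}$ converge to $y^{r-1}\ee^{-y}$ locally uniformly and are dominated by $y^{r-1}\ee^{-y/2}$. Together with $kx_k\to r-\frac12$, this gives all the assertions.
\end{proof}

For $r=1$ we have $\psi_k(x)=((1-x)^k+x^k-2^{1-k})/(1-2^{1-k})$, and integration gives
\begin{equation}\label{nu}
N_k=\frac{\nu_k}{(2k+1)(1-2^{1-k})^2},\qquad
\nu_k=1+\binom{2k}k^{-1}+\frac{4k+2}{4^k}-2^{2-k}\,\frac{2k+1}{k+1}.
\end{equation}
In particular $\nu_k>1-2^{3-k}$. Also $N_2=N_3=\frac1{10}$, $\lambda_2=\lambda_3=6$ and $M_2=\frac2{27}$.

\section{Integral tests: a bound over all orders}

\noindent Put $C_r=4\pi r\gamma_r^2/(1-\gamma_r)$, so that $C_1=2\pi$.

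\begin{theorem}\label{tI}
For every $r\ge1$ and $f\in\F$ we have $\sum_{k\ge2r}e^I_k/k<C_r$.
\end{theorem}

The argument follows the classical proof of Hilbert's inequality by the weighted Cauchy--Schwarz inequality, see \cite[Ch.~IX]{HLP}. The difficulty is that for low orders the numbers
$$\rho_k=\frac{r(1-\gamma_r)}{kN_k}$$
exceed their limit 1 considerably. The next lemma shows that the absent terms $k<2r$ compensate for this excess.

\begin{lemma}\label{l2}
$\displaystyle\sum_{k\ge2r}\gamma_k(\rho_k-1)_+<\sum_{k=0}^{2r-1}\gamma_k=4r\gamma_{2r}$.
\end{lemma}

\begin{proof}
Let $r=1$. By (\ref{nu}), $\rho_k=(1+\frac1{2k})(1+\delta_k)$, where $1+\delta_k=(1-2^{1-k})^2/\nu_k$. Here $\delta_2=1$ and $\delta_3=\frac37$. For $k\ge4$ the bound $\nu_k>1-2^{3-k}$ gives $\delta_k\le\frac{17}4\,2^{1-k}$. So the sum is at most
$$\sum_{k\ge2}\frac{\gamma_k}{2k}+\frac54\gamma_2+\frac12\gamma_3+\frac98\cdot\frac{17}{16}\gamma_4
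=\ln2-\frac14+\frac58+\frac{5355}{16384}<1.4<\frac32=4\gamma_2 .$$

Let $r\ge2$. Take a gamma rv $\tilde G$ with shape $r$ and the same mean as $T_k$. The ratio of the densities of $T_k$ and $\tilde G$ is log-concave, so the set where it exceeds 1 is an interval. Subtracting from a concave function $\varphi$ its secant over this interval, we see that $\E\varphi(T_k)\ge\E\varphi(\tilde G)$ (this is a known criterion, cf.\ \cite{whitt}). Applying this to each argument of the minimum in turn, we get
\begin{equation}\label{Nlow}
N_k\ge(1-\gamma_r)\,\E T_k .
\end{equation}
Next we integrate over $(0,\frac12)$ the identity
$$\big(x(1-x)w_k\big)'=(r-(k+1)x)\,w_k-m\,x^{k-r}(1-x)^{r-1}.$$
With $p_k=1-B(\frac12)=2^{-k}\sum_{j<r}\binom kj$, this yields
$$r-(k+1)\,\E T_k=\frac{mp_k}{1-2p_k}.$$
Now $1-2p_k$ is the sum of the $m$ central binomial probabilities, so it is at least $m\binom kr2^{-k}$. Also
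$$(m+1)2^kp_k\le\sum_{j<r}(k-2j)\binom kj=r\binom kr .$$
Hence $(k+1)\E T_k\ge rm/(m+1)$. Using (\ref{Nlow}), $k\ge4$ and $k+1=m+2r$, we obtain
$$\rho_k-1\le\frac{(k+1)(m+1)}{km}-1=\frac{2(m+r)}{km}\le\frac54\Big(\frac2{k+1}+\frac{2r}{m(m+4)}\Big).$$
Since $\gamma_k\le\gamma_{2r}$ and $\sum_{m\ge1}1/(m(m+4))=\frac{25}{48}$, the sum in the lemma is at most $(5+\frac{125}{96}r)\gamma_{2r}$. This is less than $4r\gamma_{2r}$ for $r\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tI}]
For $k\ge0$ let $\beta_k(x)$ be the probability of fewer than $r$ successes in $k$ trials with success probability $x$. It is nonincreasing in $k$. For $k\ge2r$ it equals $1-B(x)$, and $\psi_k\le\beta_k$ because $(1-z^m)_+$ is nonincreasing in $x$. By Wallis' inequality,
$$\int_0^1\frac{\beta_k(x)}{\sqrt x}\,dx=2\int_0^1\sqrt x\,dB(x)=\frac{2r\gamma_r}{(k+\frac12)\gamma_k}\le2\pi r\gamma_r\gamma_k .$$
The Cauchy--Schwarz inequality and (\ref{eff}) now give
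\begin{equation}\label{CS}
\|h'\|^2\,\frac{e^I_k}k\le\frac{2\pi\gamma_r}{1-\gamma_r}\int_0^{1/2}\rho_k\gamma_k\beta_k(x)\sqrt x\;h'(x)^2\,dx .
\end{equation}
Differentiating $\sum_k\gamma_k(1-x)^k=x^{-1/2}$ $j$ times, we get $\sum_k\gamma_k\binom kjx^j(1-x)^{k-j}=\gamma_jx^{-1/2}$. By Lemma \ref{l2} and the monotonicity of $\beta_k$ in $k$, it follows that
$$\sum_{k\ge2r}\rho_k\gamma_k\beta_k(x)<\sum_{k\ge0}\gamma_k\beta_k(x)=\frac{2r\gamma_r}{\sqrt x},\qquad 0<x\le\tfrac12 .$$
It remains to sum (\ref{CS}) over $k$.
\end{proof}

\section{Kolmogorov-type tests: a bound over all orders}

\noindent For the supremum tests the constant does not depend on $r$.

\begin{theorem}\label{tD}
For every $r\ge1$ and $f\in\F$ we have $\sum_{k\ge2r}e^D_k/k<4$.
\end{theorem}

We need a form of Hardy's inequality with a supremum under the integral. An inequality of this kind, with a different weight, is due to Frank, Laptev and Weidl \cite{FLW}. The rearrangement step below is taken from their proof.

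\begin{lemma}\label{l3}
Let $h(x)=\int_0^xh'$ with $h'\in L^2(0,\infty)$, and let $S(\lambda)=\sup_{x>0}h^2(x)\ee^{-\lambda x}$. Then
$$\ee\int_0^\infty S(\lambda)\,d\lambda\le4\int_0^\infty h'(x)^2\,dx .$$
\end{lemma}

\begin{proof}
Replacing $h'$ by the nonincreasing rearrangement of $|h'|$ preserves the right side and does not decrease $|h|$. By approximation in $L^2$ and Fatou's lemma, we may then assume that $h'$ is positive, nonincreasing, integrable and of class $C^1[0,\infty)$.

The function $\lambda(x)=2h'(x)/h(x)$ decreases from $\infty$ to $0$. As $\ln h$ is concave, the supremum defining $S(\lambda(x))$ is attained at $x$. Put $y=x\lambda(x)>0$. Then
$$\Big(\frac{h^2}x\Big)'=(y-1)\frac{h^2}{x^2},\qquad
\Big(\frac{h^2}x\,\ee^{-y}\Big)'=-\lambda'h^2\ee^{-y}-\frac{h^2}{x^2}\,\ee^{-y}.$$
Since $h^2/x$ vanishes at $0$ and at $\infty$, both derivatives integrate to zero. The inequality $\ee^u\le1+u+u^2$, valid for $u\le1$, gives $\ee^{1-y}\le y^2-3(y-1)$. Consequently
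$$\ee\int_0^\infty S\,d\lambda=-\int_0^\infty\lambda'h^2\ee^{1-y}\,dx=\int_0^\infty\frac{h^2}{x^2}\,\ee^{1-y}\,dx\le\int_0^\infty\frac{h^2}{x^2}\,y^2\,dx=4\int_0^\infty h'^2\,dx.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{tD}]
Put $s_k=\sum_{j=2r}^k\lambda_j/j$ and $s_{2r-1}=0$. We first show that $s_k\le\lambda_k$ for $k\ge2r$.

Let $r=1$. Then $s_2=3$ and $s_3=5$, while $\lambda_2=\lambda_3=6$. For $k\ge4$ Lemma \ref{l1}(b) gives $2k-1<\lambda_k<2k$, whence $s_k\le5+2(k-3)<\lambda_k$.

Let $r\ge2$. Then $\eta_k\le8/(3m)$ for all $k$. For $m\ge2$ this follows from Lemma \ref{l1}(b), and for $m=1$ from $\eta_{2r}=\eta_{2r+1}+2/(2r-1)\le2$. Therefore
$$s_k\le\frac{2(k-2r+1)}{2r-1}+\frac83\sum_{i\ge1}\frac1{i(i+3)}=\frac{2k-1}{2r-1}-\frac{4r-3}{2r-1}+\frac{44}{27}<\lambda_k,$$
because $(4r-3)/(2r-1)\ge\frac53$.

Extend $h$ by a constant beyond $\frac12$. By (\ref{eff}) and Lemma \ref{l1}(b), $\|h'\|^2e^D_k\le\ee\lambda_kS(\lambda_k)$. The function $S$ is strictly decreasing, so
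$$\|h'\|^2\sum_{k\ge2r}\frac{e^D_k}k\le\ee\sum_{k\ge2r}(s_k-s_{k-1})S(s_k)<\ee\int_0^\infty S(\lambda)\,d\lambda\le4\|h'\|^2.\qedhere$$
\end{proof}

\section{Sharpness of the bounds and the rate of decrease}

\noindent The next theorem shows that both constants are exact. It also gives the highest efficiency that all the tests up to a large order can have simultaneously.

\begin{theorem}\label{tsharp}
Fix $r\ge1$, and let the suprema be taken either over $\F$ or over its log-concave members. Then $\sup_f\sum_k e^I_k/k=C_r$ and $\sup_f\sum_k e^D_k/k=4$. Moreover, as $K\to\infty$,
$$\sup_f\min_{2r\le k\le K}e^I_k\sim\frac{C_r}{\ln K},\qquad\qquad\sup_f\min_{2r\le k\le K}e^D_k\sim\frac4{\ln K}.$$
\end{theorem}

\begin{proof}
In view of Theorems \ref{tI} and \ref{tD}, it suffices to bound the two minima from below for suitable log-concave densities.

Fix $\varepsilon\in(0,1)$. By Lemma \ref{l1}(c), $(\E\sqrt{T_k})^2/N_k\to C_r/4$, and there are $k_0$ and $\tau>0$ such that
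$$\E\sqrt{T_k}-\tau/\sqrt k\ge\big((1-\varepsilon)N_kC_r/4\big)^{1/2},\qquad k\ge k_0 .$$
Choose $A>0$ such that $(A\,\E T_k)^2\ge N_kC_r/4$ for $k<k_0$. Put
$$h(x)=\min(x/\sqrt\delta,\sqrt x)+Ax,\qquad\delta=1/(K\ln K).$$
This function is concave and increasing. The derivative of its first term has squared norm $1+\frac14\ln\frac1{2\delta}$, so $\|h'\|^2\sim\frac14\ln K$.

Let $K$ be so large that $\sqrt{K\delta}\le\tau$ and $x_K\ge\delta$. From $h(x)\ge\sqrt x-\sqrt\delta$ and $h(x)\ge Ax$ we get $\|h'\|^2e^I_k\ge(1-\varepsilon)C_r/4$ for all $k\le K$. For the same $k$ we have $\|h'\|^2e^D_k\ge h^2(x_k)/x_k\ge1$.
\end{proof}

For a single density we can describe, up to a constant factor, all possible lower bounds for the efficiencies.

\begin{theorem}\label{trate}
Fix $r\ge1$ and numbers $\varepsilon_k\ge0$, $k\ge2r$. The following are equivalent:

{\rm(i)} there are $f\in\F$ and $c>0$ such that $e^I_k\ge c\,\varepsilon_k$ for all $k$;

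{\rm(ii)} there are $f\in\F$ and $c>0$ such that $e^D_k\ge c\,\varepsilon_k$ for all $k$;

{\rm(iii)} both {\rm(i)} and {\rm(ii)} hold with the same log-concave $f$;

{\rm(iv)} $\sum_{j\ge1}\max\{\varepsilon_k:\ 2^jr\le k<2^{j+1}r\}<\infty$.
\end{theorem}

\begin{proof}
Denote by $\mathcal B_j$ the $j$-th block of orders in (iv). For $k\le l\le4k$ we have $w_l\le w_k$. By Lemma \ref{l1}(c), each of $\int w_k$, $N_k$ and $M_k$ changes by a bounded factor when $k$ is replaced by $l$. Hence $e_l\le Ce_k$ for both types of test, where $C$ depends only on $r$. Since $\sum_{k\in\mathcal B_j}1/k\ge\frac12$, we get
$$\max_{l\in\mathcal B_{j+1}}e_l\le2C\sum_{k\in\mathcal B_j}\frac{e_k}k .$$
By Theorems \ref{tI} and \ref{tD}, each of (i) and (ii) implies (iv).

Assume (iv), and let $a_j$ be the terms of the series. We may suppose that they are not all zero. The function
$$h(x)=\sum_{j\ge1}\sqrt{a_j}\,2^{j/2}\min(x,2^{-j})$$
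is concave and nondecreasing, and $\|h'\|^2=\sum_{i,j}\sqrt{a_ia_j}\,2^{-|i-j|/2}<\infty$. For $k\in\mathcal B_j$ its $j$-th term alone gives
$$h(x)\ge\sqrt{\varepsilon_k/k}\,\min\big(kx/(2r),1\big).$$
Insert this in (\ref{eff}), taking $x=x_k$ for the Kolmogorov-type test. Lemma \ref{l1}(b) and (c) then yield (iii), which contains (i) and (ii).
\end{proof}

In particular, both efficiencies tend to zero for every $f\in\F$. A lower bound $c(\ln k)^{-a}$ for all $k$ is possible exactly when $a>1$.

Along a subsequence the decrease can be arbitrarily slow. Given positive $b_k\to0$, choose increasing $k_j$ with $b_{k_j}\le j^{-3}$, and put $\varepsilon_{k_j}=j^{-2}$ and $\varepsilon_k=0$ otherwise. We obtain a log-concave density with $\limsup e_k/b_k=\infty$ for both types of test. For $b_k=1/\ln k$, \emph{neither sequence of efficiencies of this density is eventually monotone}, since a positive monotone sequence with $\sum e_k/k<\infty$ is $o(1/\ln k)$.

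\section{Densities for which a prescribed order is the best}

\noindent We now compare neighbouring orders. Part (a) of the next lemma is a comparison of the kind known for linear rank tests, see \cite{zwet,gast}.

\begin{lemma}\label{l4}
Let $k>2r$, and let $f,\tilde f\in\F$ correspond to $h,\tilde h$.

{\rm(a)} If $h/\tilde h$ is nondecreasing, then $e^I_{k+1}(f)/e^I_k(f)\le e^I_{k+1}(\tilde f)/e^I_k(\tilde f)$.

{\rm(b)} If $h^2(x)/x$ strictly increases on $(0,x_k]$, then $e^D_{k+1}<e^D_k$. If it strictly decreases on $[x_{k+1},\frac12]$, then $e^D_{k+1}>e^D_k$.
\end{lemma}

\begin{proof}
(a) The functions $h/\tilde h$ and $w_{k+1}/w_k$ are monotone in opposite directions. Chebyshev's inequality for the measure $\tilde hw_k\,dx$ gives $\int hw_{k+1}/\int hw_k\le\int\tilde hw_{k+1}/\int\tilde hw_k$.

(b) Put $H(x)=h^2(x)/x$. The ratio $W_{k+1}/W_k$ decreases, exceeds 1 at $x_{k+1}$, and is less than 1 at $x_k$. Let $x^*$ maximize $HW_{k+1}$. If $x^*\ge x_k$, then $(HW_{k+1})(x^*)<(HW_k)(x^*)$. If $x^*<x_k$, then
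$$(HW_{k+1})(x^*)\le H(x^*)<H(x_k)=(HW_k)(x_k).$$
This proves the first assertion. The second follows in the same way, by comparing a maximum point of $HW_k$ with $x_{k+1}$.
\end{proof}

The densities in the next theorem are most favorable alternatives, constructed in the usual way \cite[Ch.~6]{nik}; see \cite{nikMMS,BN} for tests of the present kind. The theorem adds the ranking of all the other orders.

\begin{theorem}\label{tbest}
Let $r\ge1$ and $K\ge2r+2$. For each of the two types of test there is a log-concave $f\in\F$ such that
$$e_{2r}=e_{2r+1}<\dots<e_K=1>e_{K+1}>e_{K+2}>\cdots .$$
For $r=1$ these densities have, respectively, $e^I_2\sim20/K$ and $e^D_2\sim27/(4K)$ as $K\to\infty$.
\end{theorem}

\begin{proof}
Let $f_k$ be the log-concave density given by $h_k(x)=\int_0^x\psi_k$. By (\ref{eff}), $e^I_k(f_k)=1$. For $k>2r$ the functions $\psi_k$ and $\psi_{k+1}$ are not proportional. Hence the ratio $e^I_{k+1}/e^I_k$ is less than 1 at $f_k$ and greater than 1 at $f_{k+1}$.

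For $k\le l$ the ratio $w_k/w_l$ is nondecreasing. By the monotone form of l'H\^opital's rule, so are $\psi_k/\psi_l$ and $h_k/h_l$. Now use Lemma \ref{l4}(a) to compare $f_K$ with $f_k$ when $k\ge K$, and with $f_{k+1}$ when $2r<k<K$. This gives the required chain for $f_K$. For $r=1$, Lemma \ref{l1}(c) gives $\langle\psi_2,\psi_K\rangle=\E h_2(T_K)\sim1/K$ and $N_2N_K\sim1/(20K)$, so $e^I_2\sim20/K$.

For the Kolmogorov-type tests take $h(x)=\min(x,x_K)$. Then $\|h'\|^2=x_K$ and $e^D_K=1$. The function $h^2(x)/x$ strictly increases up to $x_K$ and strictly decreases afterwards, so Lemma \ref{l4}(b) gives the chain. For $r=1$ we have $e^D_2\sim x_K/M_2\sim27/(4K)$.
\end{proof}

For $r=1$ we can also find the largest possible gain over the recommended order. If $f\in\F$ is unimodal, then $h$ is nondecreasing. By Lemma \ref{l1}(a), $\E h(T_k)\le\E h(T_2)$ and $\max hw_k\le\max hw_2$. Hence
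$$\frac{e^I_k}{e^I_2}\le\frac{N_2}{N_k}\sim\frac k5,\qquad\qquad\frac{e^D_k}{e^D_2}\le\frac{M_2}{M_k}\sim\frac{4\ee k}{27}.$$
For each $k$ both bounds are approached by $h=\min(x,\delta)$ as $\delta\to0$.

\section{The normal law and heavier tails}

\noindent In this section $r=1$. Let $h_\Phi$ correspond to the standard normal df $\Phi$. We say that $f\in\F$ has \emph{at least normal tails} if $h/h_\Phi$ is nondecreasing. This means that $F^{-1}\circ\Phi$ is convex on $(0,\infty)$, which is van Zwet's ordering of symmetric laws \cite{zwet}.

\begin{theorem}\label{tnormal}
Let $r=1$, and let $f\in\F$ have at least normal tails. Then
$$e^I_2=e^I_3>e^I_4>e^I_5>\cdots,\qquad\qquad e^D_2=e^D_3>e^D_4>e^D_5>\cdots .$$
This applies to the normal, logistic, Laplace and Cauchy densities.
\end{theorem}

\begin{proof}
Put $v=4x(1-x)$ and $\omega=\sqrt{2\pi}\,h_\Phi(x)$. Both increase from 0 to 1 on $(0,\frac12]$. The classical identity
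$$1-(2\Phi(y)-1)^2=\frac4\pi\int_0^1\frac{\ee^{-y^2(1+t^2)/2}}{1+t^2}\,dt$$
says that
\begin{equation}\label{rep}
v=\E\,\omega^{1+Y},
\end{equation}
where $\sqrt Y$ has density $4/(\pi(1+t^2))$ on $(0,1)$. We have $\E Y=4/\pi-1$ and $\E Y^2=1-8/(3\pi)$. By (\ref{rep}), $\ln v$ is a convex function of $\ln\omega$ whose slope at $\omega=1$ is $4/\pi<9/7$. Therefore $h_\Phi/\tilde h$ is increasing, where
$$\tilde h(x)=(x(1-x))^\alpha,\qquad\alpha=7/9 .$$
So $h/\tilde h$ is increasing as well.

\emph{Kolmogorov-type tests.} The function $\tilde h^2(x)/x=x^{5/9}(1-x)^{14/9}$ strictly increases for $x<\frac5{19}$, and so does $h^2(x)/x$. Since $x_k\le\frac16$, Lemma \ref{l4}(b) applies.

\emph{Integral tests, $k=3$.} By Lemma \ref{l4}(a) it suffices to prove $e^I_4<e^I_3$ for the normal law. We have $\psi_3=1-v$ and $7\psi_4=6(1-v)+(1-v)^2$. With $A_j=\int_0^1(1-v)^jd\omega$, formulas (\ref{eff}) and (\ref{nu}) give
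$$\frac{e^I_4}{e^I_3}=\frac{63}{2843}\Big(6+\frac{A_2}{A_1}\Big)^2.$$
Let $Z=3+Y+Y'$, where $Y'$ is an independent copy of $Y$. By (\ref{rep}),
$$A_1=1-\E\frac1{2+Y}=\frac{2\sqrt2}\pi\arctan\frac1{\sqrt2}<0.555,\qquad A_2=2A_1-1+\E\frac1Z .$$
Here $Z\ge3$, $\mu=\E Z=1+8/\pi$ and $\operatorname{Var}Z<0.154$. Hence
$$\E\frac1Z=\frac1\mu+\E\frac{(Z-\mu)^2}{\mu^2Z}\le\frac1\mu+\frac{\operatorname{Var}Z}{3\mu^2}<0.287 .$$
Thus $A_2/A_1<2-0.713/0.555<0.716$. As $6.716^2<45.11<2843/63$, we get $e^I_4<e^I_3$.

\emph{Integral tests, $k\ge4$.} By Lemma \ref{l4}(a) it suffices to prove $e^I_{k+1}<e^I_k$ for $\tilde h$. Put $u_k=2^{k+2\alpha}\int_0^{1/2}\tilde hw_k$ and $V_k=4^k\nu_k/(2k+1)$. By (\ref{eff}) and (\ref{nu}), the efficiency for $\tilde h$ is a constant multiple of
$$L_k=k^2u_k^2/V_k .$$
The derivative of $(x(1-x))^{\alpha+1}((1-x)^{k-1}+x^{k-1})$ is $\tilde h\,[(k+2\alpha+1)w_{k+1}-(k+\alpha)w_k]$. Integrating it, we find
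\begin{equation}\label{rec}
u_{k+1}=2\,\frac{(k+\alpha)u_k+1}{k+2\alpha+1},\qquad u_2=\frac9{16}.
\end{equation}
The rational numbers given by (\ref{nu}) and (\ref{rec}) are listed, rounded, in Table 1. They show that $L_4>L_5>L_6>L_7>L_8$.

\begin{table}[ht]\centering
\caption{The values of $u_k$, $V_k$ and $L_k$.}
\medskip
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$k$&3&4&5&6&7&8\\ \hline
$u_k$&1.125&1.89&3.06&4.9447&8.0682&13.3436\\
$V_k$&3.6&18.051&74.127&280.846&1030.585&3743.581\\
$L_k$&3.164&3.166&3.158&3.134&3.095&3.044\\ \hline
\end{tabular}
\end{table}

Let $k\ge8$. The sequence $u_k$ increases, so $\alpha+1/u_k<\frac79+\frac1{13}<\frac67$. The second and third terms of $\nu_k$ in (\ref{nu}) are each at most $2^{-k}$, so $\nu_k<1-2^{2-k}<\nu_{k+1}$. Also $\sqrt{(2k+3)/(2k+1)}<(k+1)/(k+\frac12)$. Therefore
$$\sqrt{\frac{L_{k+1}}{L_k}}<\frac{(k+1)^2(k+\frac67)}{k(k+\frac12)(k+\frac{23}9)}<1,$$
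because the denominator exceeds the numerator by $(25k^2-181k-108)/126>0$.

\emph{Examples.} The logistic law has $h=v/4$, and $v/\omega=\E\,\omega^Y$ is increasing. The Laplace law has $h=x$, and $x/v$ is increasing. The Cauchy law has $h=\pi^{-1}\sin^2\pi x$, and $h/v$ is increasing because
$$\sin\pi x=\frac{\pi v}4\prod_{j\ge1}\Big(1+\frac v{4j(j+1)}\Big).\qedhere$$
\end{proof}

\section{Discussion}

\noindent The exact constants are collected in Table 2. In the sum over all orders the integral tests can reach more than the Kolmogorov-type ones. The advantage is a factor $\pi/2$ for extremal order statistics and disappears as $r\to\infty$.

\begin{table}[ht]\centering
\caption{Suprema of $\sum_{k\ge2r}e_k/k$ over $\F$.}
\medskip
\begin{tabular}{|l|c|c|c|c|}
\hline
Tests&$r=1$&$r=2$&$r=3$&$r\to\infty$\\ \hline
Integral&$2\pi$&$9\pi/5$&$75\pi/44$&4\\
Kolmogorov-type&4&4&4&4\\ \hline
\end{tabular}
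\end{table}

Theorem \ref{tnormal} justifies the choice $k=2$ made in \cite{NA} whenever the tails are at least normal. In particular, no order improves on the efficiencies 0.977 and 0.764 found there for the normal law, or on 0.938 and 0.750 for the logistic law.

For lighter tails this choice can be wrong. Table 1 shows that the order 4 is already better than the orders 2 and 3 for the integral test and the log-concave density given by $\tilde h$. By Theorem \ref{tbest} the gain can be an arbitrarily large factor. By (\ref{main}), however, no density in $\F$ keeps the efficiency above a fixed positive level on a set of orders whose reciprocals have infinite sum.

All our results concern local efficiency, where $k$ is fixed while $n\to\infty$ and then $\theta\to0$. They do not cover an order that grows with the sample size or is chosen from the data.

\end{document}
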